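# Prediction Horizon and Degrees of Freedom of Doubly Sparse Channels with Off-Grid Doppler Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far ahead a doubly sparse channel with off-grid Doppler shifts can be linearly predicted from one frame, when each of $M$ Doppler bins is active with probability $p$. For large $M$, the mean horizon is at most $1/(2p)$ frames at every fixed signal-to-noise ratio (SNR). The gap to this ceiling is shown to be $\mathrm{SNR}^{-\min(\gamma,1)+o(1)}$, where $\gamma=\frac1\pi\log\frac1{1-p}$. This follows from a sharp eigenvalue law for random multi-band prolate matrices: the number of eigenvalues above $\epsilon$ is $M(1-\epsilon^{\gamma+o(1)})$. Next, the whole prediction error curve is obtained for small $p$ and high SNR. The normalized error vanishes up to $t_0=\frac1\pi\min\{\frac1p,\frac{\log \mathrm{SNR}}{2\log\log \mathrm{SNR}}\}$ frames and follows the profile $\sqrt{1-t_0^2/t^2}$ afterwards.

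## I. Introduction

Doppler sparsity is expected to make a time-varying channel both cheap to describe and easy to predict. Benzine, Bemani, Ksairi and Slock [1] model it by activating Doppler bins at random and spreading a cluster of rays over each active bin. They represent each cluster by its own basis expansion model (BEM), built from discrete prolate spheroidal sequences (DPSS), and predict the channel by extrapolating these sequences. A longer prediction needs more coefficients per cluster, yet all the clusters must be resolved from the same frame. This raises two questions: 1) how far ahead can such a channel be predicted, and 2) how much of its sparsity remains useful at high precision?

For a single band, stable extrapolation is known to reach a distance that grows roughly logarithmically with the precision [2], [3]. DPSS predictors for several bands were proposed in [4]. The predictor of [1] is shown there to approach a reduced-rank minimum mean squared error (MSE) predictor when the noise vanishes and the number of bins is fixed. These works do not quantify the competition among many randomly placed clusters.

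Both questions concern the small eigenvalues of a multi-band prolate matrix. The single-band case is well understood [5], [6]. Multi-band bounds were given by Zhu and Wakin [7] and recently improved by Gomez, Huber and Mayeli [8]. Their error terms are at least of the order of the number of bands times $\log(1/\epsilon)$. The model of [1] has about $p(1-p)M$ bands, so for small $\epsilon$ these terms exceed $M$ itself. The refinement in [8] for narrow gaps does not help, as every gap here is at least one bin wide.

The relevant phenomenon comes instead from random operators, whose extreme eigenvalues are produced by rare empty regions (Lifshitz tails). Such tails are stretched exponentials for Bernoulli Schrödinger operators [9] and at the upper spectral edge of the random sums of projections in [10]. They are power laws for Landau Hamiltonians with Poisson impurities [11]. To our knowledge, they have not been determined for prolate matrices.

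### Contributions

1. A sum rule ties the prediction horizon to the eigenvalues and gives a ceiling of $1/(2p)$ frames (Theorem 1). This step is a short deduction from known facts.
2. The exact Lifshitz exponent of the random multi-band prolate matrix is found for every $p$ (Theorem 2). It shows that the ceiling is tight, gives the rate of approach, and determines the accuracy exponent of the best BEM.
3. In the sparse regime, the limiting prediction error is found in closed form, with a sharp threshold for reliable prediction (Theorem 3).

### Outlines

Section II presents the model. Section III treats a fixed activation probability and Section IV a vanishing one. Section V evaluates the formulas. The main proofs are in the appendices.

### Notations

Logarithms are natural, $x_+=\max(x,0)$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The letter $c$ denotes positive absolute constants. $|X|$ is a length or a cardinality, $\|\cdot\|_1$ is the trace norm, and $\mathbb D(x,\rho)$ is an open disc. $\mathcal B_\sigma$ is the class of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$. Every $G\in\mathcal B_\sigma$ satisfies the classical bounds
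$$|G(z)|\le\|G\|_\infty e^{\sigma|\operatorname{Im}z|},\qquad \|G\|_\infty^2\le\frac\sigma\pi\int_{\mathbb R}|G|^2. \tag{1}$$

## II. System Model

### A. Off-grid Doppler sparsity

We consider one active delay tap of the off-grid model of [1]. Time is measured in frames from the centre of the observed frame, and each cluster has unit power.

**Definition 1** (Off-grid sparse tap, [1]). Let $(I_q)_{q\in\mathbb Z}$ be i.i.d. $\mathrm{Bernoulli}(p)$ with $0<p<1$. The tap is
$$h(t)=\sum_{q=-Q}^{Q}I_q\sum_{i=1}^{N_{\rm D}}\alpha_{q,i}\,e^{\imath2\pi(q+\kappa_i)t},$$
where $\alpha_{q,i}\sim\mathcal{CN}(0,1/N_{\rm D})$, $\kappa_i$ is uniform on $[-\frac12,\frac12]$, and all variables are independent.

This covers each tap of the Type-1 and Type-2 channels of [1]. Put $M=2Q+1$, $B=[-\frac M2,\frac M2]$ and $B_q=[q-\frac12,q+\frac12)$. Let $S$ be the union of the active bins $B_q$ with $|q|\le Q$, and let $s=|S|$, assumed non-zero. Given $S$,
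$$\mathbb E\big[h(t)\overline{h(t')}\big]=\int_Se^{\imath2\pi x(t-t')}dx. \tag{2}$$

The receiver knows $S$ and observes $N\ge M$ samples
$$y_n=h(t_n)+w_n,\qquad t_n=\frac{n-(N-1)/2}{N},\qquad 0\le n<N. \tag{3}$$
The noise is white with variance $N\epsilon$, so $1/\epsilon$ is the SNR of one cluster accumulated over the frame. Throughout, $\epsilon\le\frac14$ and $\Lambda=\log(1/\epsilon)$.

**Definition 2** (Mean horizon). Let $E(t)\in[0,1]$ be the smallest MSE, given $S$, of a linear estimate of $h(t)$ from (3), divided by the tap power $s$. The mean horizon is
$$H=\int_0^\infty(1-E(t))\,dt.$$

Perfect knowledge of the frame and none of the future would give $H=\frac12$.

**Remark 1** (Waveforms). Suppose the transmitted samples are known and have power at most $P_{\max}$, and the receiver noise has variance $\sigma_w^2$. The other taps act as extra uncorrelated noise. Hence no linear predictor beats (3) with $N\epsilon=\sigma_w^2/P_{\max}$, whatever the waveform and pilot pattern. Conversely, if there are $L$ taps and $L$ divides $N$, impulses spaced $L$ samples apart give every tap an observation of the form (3) with $N/L$ samples. Our results hold for any number of samples that is at least $M$.

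**Remark 2** (Linearity). As in [1], predictors are linear. They are optimal among all predictors for the Gaussian process with covariance (2), which is the limit of many rays. We make no claim about nonlinear methods that resolve individual rays.

### B. Background: prolate matrices

Identify $f\in\mathbb C^N$ with $F(x)=N^{-1/2}\sum_nf_ne^{\imath2\pi xt_n}$, and call the space of these functions $\mathcal F$. It is translation invariant and lies in $\mathcal B_\pi$. Each $|F|$ is $N$-periodic, and
$$\|F\|^2\triangleq\int_{-N/2}^{N/2}|F|^2=\|f\|^2.$$
By Bessel's inequality, every orthonormal family in $\mathcal F$ satisfies
$$\sum_j|F_j(x)|^2\le1,\qquad x\in\mathbb R. \tag{4}$$

Let $C_X$ be the matrix of the quadratic form $\int_X|F|^2$. Then $C_S$ is the multi-band prolate matrix of [1], [4], and the covariance matrix of $(h(t_n))_n$ is $NC_S^{\rm T}$. Denote the eigenvalues of $C_S$ by $\lambda_1\ge\dots\ge\lambda_N$. The number of degrees of freedom at level $\lambda$ is
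$$D(\lambda)=|\{j:\lambda_j>\lambda\}|.$$

The matrix $C_B$ is the ordinary prolate matrix with $2NW=M$. By [6, Corollary 1], for $0<\lambda\le\frac14$,
$$\begin{aligned}&C_B\text{ has at most }M+c\log(2M)\log(1/\lambda)\text{ eigenvalues above }\lambda,\\&C_B\text{ has at least }M-c\log(2M)\text{ eigenvalues above }3/4.\end{aligned} \tag{5}$$
For $N=M$ this is trivial, since $C_B=I$.

## III. Prediction and BEM Accuracy at a Fixed Sparsity Level

### A. A ceiling on the mean horizon

Let $V:\mathcal F\to L^2(S)$ be the restriction map, so that $V^*V=C_S$. Put $A=V(C_S+\epsilon I)^{-1}V^*$, which satisfies $0\le A\le I$. Completing the square gives
$$\min_{F\in\mathcal F}\ \|g-F\|_{L^2(S)}^2+\epsilon\|F\|^2=\langle(I-A)g,g\rangle. \tag{6}$$
For $g(x)=e_t(x)\triangleq e^{\imath2\pi xt}$, the expression being minimized is the MSE of the predictor $N^{-1/2}\sum_nf_ny_n$, by (2). Therefore
$$1-E(t)=\langle Ae_t,e_t\rangle/s. \tag{7}$$

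**Lemma 1** (Sum rule). *For every $S$,*
$$2sH=\operatorname{tr}A=\int_0^1D(\lambda)\frac{\epsilon\,d\lambda}{(\lambda+\epsilon)^2}.$$

*Proof.* The space $\mathcal F$ is closed under conjugation on $\mathbb R$, so $E$ is even. Plancherel's theorem gives $\int_{\mathbb R}|\langle e_t,\phi\rangle|^2dt=1$ for every unit $\phi\in L^2(S)$. Applying this to the eigenvectors of $A$ in (7) proves the first equality. The second follows from $\operatorname{tr}A=\sum_j\lambda_j/(\lambda_j+\epsilon)$. ∎

The quantity $\operatorname{tr}A$ is the statistical dimension used in sampling theory [12].

**Theorem 1** (Ceiling). *For every $S$,*
$$H\le\frac{M+c\Lambda\log(2M)}{2s}.$$

*Proof.* Since $C_S\le C_B$, (5) gives
$$D(\lambda)\le M+c\log(2M)\big(\Lambda+(\log(\epsilon/\lambda))_+\big).$$
The weight in Lemma 1 is at most $1/\epsilon$ and has mass less than one. Finally, $\int_0^\epsilon\log(\epsilon/\lambda)\,d\lambda=\epsilon$. ∎

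As $s/M\to p$, exceeding $1/(2p)$ by a fixed factor requires an SNR exponential in $M/\log M$. The vanishing-noise limit at fixed $Q$ in [1, Theorem 4] therefore does not reveal this ceiling.

### B. Degrees of freedom and the approach to the ceiling

For a quantity $X$ depending on $Q$ and $\epsilon$, write $X\doteq\epsilon^a$ if the following holds. For each $\delta>0$ there is $\epsilon_0>0$ such that, almost surely, for all $\epsilon<\epsilon_0$,
$$\epsilon^{a+\delta}\le\liminf_{Q\to\infty}X\le\limsup_{Q\to\infty}X\le\epsilon^{a-\delta}.$$
Here $p$ is fixed, and $N\ge M$ may depend on $Q$ in any way.

**Theorem 2** (Lifshitz exponent). *For every $0<p<1$,*
$$1-\frac{D(\epsilon)}M\doteq\epsilon^{\gamma},\qquad\gamma=\frac1\pi\log\frac1{1-p}.$$

*Proof.* See Appendix B. ∎

The exponent has a simple meaning. A run of $m$ inactive bins has probability $(1-p)^m$ and creates an eigenvalue of about $e^{-\pi m}$. The main work is to show that no arrangement of shorter gaps creates small eigenvalues more often on the exponential scale.

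**Corollary 1.** *(a) The mean horizon satisfies*
$$1-2pH\doteq\epsilon^{\min(\gamma,1)}.$$

*(b) Let $\mathcal E(\xi)$ be the smallest normalized modeling MSE on the frame among all BEMs with $\lfloor(1-\xi)M\rfloor$ basis vectors, which may depend on $S$. With $\xi$ as the small parameter,*
$$\mathcal E(\xi)\doteq\xi^{1+1/\gamma}.$$

*Proof.* The function $\Delta(\lambda)=1-D(\lambda)/M$ is nondecreasing. By (5), $-c\log(4/\lambda)\le\Delta(\lambda)\le1$, so Fatou's lemma applies in both directions below. Also $\liminf_Q\Delta(\lambda)\ge0$, and $s/M\to p$ almost surely.

(a) Lemma 1 gives
$$1-\frac{2sH}M=\frac\epsilon{1+\epsilon}+\int_0^1\Delta(\lambda)\frac{\epsilon\,d\lambda}{(\lambda+\epsilon)^2}.$$
Keeping only $\lambda\in[\epsilon,2\epsilon]$ shows that the lower limit is at least $\epsilon/2+\epsilon^{\gamma+\delta}/6$. For $0<a<\min(\gamma,1)$ we have $\limsup_Q\Delta(\lambda)=O(\lambda^a)$ on $(0,1)$. Hence the upper limit is $O(\epsilon^a)$.

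(b) The leading eigenvectors of the covariance matrix form an optimal basis, so
$$\mathcal E(\xi)=\frac1s\sum_{j>(1-\xi)M}\lambda_j=\frac Ms\int_0^1(\xi-\Delta(\lambda))_+\,d\lambda+o(1).$$
In the limit the integrand is at most $\xi$. It vanishes for $\lambda\ge\xi^{1/(\gamma+\delta)}$ and is at least $\xi/2$ for $\lambda\le(\xi/2)^{1/(\gamma-\delta)}$. ∎

**Remark 3** (Loss of sparsity). On the grid, about $pM$ coefficients describe the tap exactly. Off the grid, the fraction of coefficients saved by sparsity tends to zero as a power of the tolerated error, for every BEM.

**Remark 4** (Sparsity types). In a Type-3 channel of [1], the $s$ active bins are contiguous. Theorem 1 then holds with $s$ in place of $M$, so $H\le\frac12+o(1)$ as $s\to\infty$ at fixed SNR. Types 1 and 2 instead approach $1/(2p)$ with the same number of active bins. An on-grid tap is periodic and has $H=\infty$.

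## IV. Prediction Error in the Sparse Regime

The mean horizon does not say where prediction is reliable. For small $p$, the entire curve $E(t)$ can be found.

**Assumption 1.** The parameters vary along a sequence with $p\to0$, $\epsilon\to0$, $pM\to\infty$, $N\ge M$ and $\Lambda\log M=o(M)$.

This includes the regime $Q\sim K$, $pM\sim K^{\kappa}$ of [1] for $0<\kappa<1$, with any polynomially growing SNR. Define
$$k=\min\Big\{\frac1p,\ \frac{\Lambda}{2\log\Lambda}\Big\},\qquad t_0=\frac k\pi.$$
Let $\Pi_j$ be the orthogonal projection of $L^2(S)$ onto the functions that are polynomials of degree less than $j$ on each active bin.

**Theorem 3** (Sharp horizon and error profile). *Under Assumption 1, the following limits hold in probability.*

*(a) For every fixed $0<a<1$, $\ \sup_{|t|\le at_0}E(t)\to0$.*

*(b) The error curve satisfies*
$$\int_0^\infty\Big|E(t_0u)-\sqrt{(1-u^{-2})_+}\Big|\,du\to0.$$
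*In particular, $H/k\to\frac12$.*

*(c) $\|A-\Pi_{\lfloor k\rfloor}\|_1/(ks)\to0$.*

*Proof.* See Appendix C. ∎

**Remark 5** (Coefficients per cluster). By (c), the optimal predictor asymptotically recovers the first $k$ polynomial moments of each cluster and nothing else. This number is the same for almost all clusters, although their spacings fluctuate by amounts comparable to their mean. This supports the choice in [1] of one order for all elementary BEMs.

**Remark 6** (Saturation). The horizon is limited by noise until $\Lambda\approx\frac2p\log\frac1p$. Beyond that point, more power brings no first-order gain within Assumption 1, and reliable prediction stops at $1/(\pi p)$ frames. A fraction $1-2/\pi$ of the mean horizon comes from partial predictability after $t_0$.

## V. Numerical Values

The table evaluates the formulas of Section III. The last column is $10\log_{10}(2)/\gamma$, the asymptotic SNR cost of halving the gap to the ceiling. The values $p=0.2$ and $p=0.4$ are those used in [1].

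| $p$ | Ceiling $1/(2p)$, in frames | $\gamma$ | Cost of halving the gap |
|---|---|---|---|
| 0.1 | 5 | 0.034 | 90 dB |
| 0.2 | 2.5 | 0.071 | 42 dB |
| 0.4 | 1.25 | 0.163 | 19 dB |

These are limiting values, not simulation results, and they need not be accurate for a small number of bins. Lemma 1 and Theorem 1 hold at every size.

## VI. Conclusions

For off-grid sparse channels, the mean prediction horizon is half the number of coefficients recoverable per cluster. Randomly placed clusters end up using all the degrees of freedom of the Doppler band, at a rate set by the exponent $\frac1\pi\log\frac1{1-p}$. At high precision, sparsity therefore yields almost no saving in model order, while it extends the mean horizon to $1/(2p)$ frames. For very sparse channels, reliable linear prediction ends at a sharp threshold of at most $1/(\pi p)$ frames.

## Appendix A: Auxiliary Lemmas

The first lemma is an entire-function counterpart of the sharp Remez inequality of Tikhonov and Yuditskii [13]. We need only its exponent, for which a direct proof is short.

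**Lemma 2.** *Let $G\in\mathcal B_\sigma$ satisfy $|G|\le1$ on $\mathbb R\setminus X$, where $X$ is a finite union of bounded intervals. Then $\|G\|_\infty\le e^{\sigma|X|/2}$.*

*Proof.* We may take $X=\bigcup_j(a_j,b_j)$ with disjoint closures and $|X|=2r>0$. Put
$$\Theta(z)=\prod_j\frac{z-b_j}{z-a_j},\qquad w=r\,\frac{1+\Theta}{1-\Theta}.$$
In the upper half-plane, $\Theta(z)=\exp\int_X\frac{dx}{x-z}$ has argument in $(0,\pi)$. Moreover $\Theta<0$ on $X$, and $\Theta=1-2r/z+O(z^{-2})$ at infinity. So $w$ is a real rational function that preserves the upper half-plane, maps $X$ into $(-r,r)$, and satisfies $w\sim z$. Its Nevanlinna representation gives $|\operatorname{Im}w|\ge|\operatorname{Im}z|$.

The function $U=\operatorname{Re}\sqrt{r^2-w^2}$ is thus positive and harmonic on $\Omega=(\mathbb C\setminus\mathbb R)\cup X$, and $U\le r$ on $X$. Also
$$2U^2=|r^2-w^2|+r^2-\operatorname{Re}w^2\ge|w|^2-\operatorname{Re}w^2=2(\operatorname{Im}w)^2.$$
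By (1), the subharmonic function $\log|G|-\sigma U$ is bounded above on $\Omega$. Its upper limit at every finite boundary point is at most zero. By the extended maximum principle it is nonpositive, and evaluating on $X$ finishes the proof. ∎

The next lemma is a standard form of the two-constants theorem.

**Lemma 3.** *For $0<\eta<1$ there is $0<\theta<1$ with the following property. Let $x$ be real, and let $G$ be holomorphic with $|G|\le b$ on $\mathbb D(x,4\rho)$. If $|G|\le a\le b$ on a subset of $[x-\rho,x+\rho]$ of measure at least $\eta\rho/2$, then $|G|\le a(b/a)^{1-\theta}$ on $\mathbb D(x,\rho)$.*

*Proof.* Rescale to the unit disc. Every nonnegative superharmonic $v$ satisfies
$$\int_{-1/4}^{1/4}v(y)\,dy\le c\,v(z),\qquad|z|\le\tfrac14.$$
By the Riesz representation, it suffices to check this for positive harmonic functions and Green functions. Harnack's inequality covers the former, and also Green functions whose pole has modulus at least $\frac12$. For the remaining poles, the integral is uniformly bounded above and $v(z)$ is uniformly bounded below. Taking $v=\log(b/|G|)$ gives $v(z)\ge\frac{\eta}{8c}\log(b/a)$. ∎

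**Lemma 4.** *If $\Phi\in\mathcal B_\pi$ and $\Phi(x)=O(x^{-2})$ on $\mathbb R$, then*
$$\mathcal P\Phi(x)\triangleq\sum_{j\in\mathbb Z}(-1)^{j(N-1)}\Phi(x+jN)$$
*belongs to $\mathcal F$.*

*Proof.* The functions $N^{-1/2}e^{\imath2\pi xt_n}$, $n\in\mathbb Z$, form an orthonormal basis of $L^2[-\frac N2,\frac N2]$. The coefficients of $\mathcal P\Phi$ in this basis are $N^{-1/2}\hat\Phi(t_n)$. By the Paley–Wiener theorem they vanish unless $0\le n<N$. ∎

## Appendix B: Proof of Theorem 2

Fix $0<\delta<\frac1{10}$, and let $\epsilon$ be small in terms of $p$ and $\delta$. It suffices to prove the almost sure bounds for each fixed $\epsilon$. They then hold for all rational $\epsilon$ at once and extend by monotonicity.

### 1) Long gaps create small eigenvalues

Put $\sigma=\pi(1-\delta)$ and $m=2r=\lceil(\Lambda+\log128)/\sigma\rceil$. Consider the damped Dolph–Chebyshev pattern
$$\Phi(x)=\cos\big(\sigma\sqrt{x^2-r^2}\big)\operatorname{sinc}^2(\delta x/2)\in\mathcal B_\pi.$$
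It has $\Phi(0)=\cosh\sigma r$, and $|\Phi(x)|\le(\delta x)^{-2}$ for $|x|\ge r$. For $N\ge m$ and small $\epsilon$, the function $F=\mathcal P\Phi$ therefore satisfies
$$\int_{r\le|x|\le N/2}|F|^2\le1,\qquad\|F\|\ge|F(0)|\ge e^{\sigma r}/4.$$
So the fraction of its energy outside $[-r,r]$ is at most $16e^{-\sigma m}\le\epsilon/8$.

Partition $\mathbb Z$ into blocks of $m$ consecutive bins. Let $n_0$ be the number of entirely inactive blocks inside $B$, and let $X$ be their union. Almost surely $n_0/M\to(1-p)^m/m$.

Translate $F$ to each such block, restrict it to the block, and normalize. This gives orthonormal functions $g_i$ supported in $X$ with $\|Pg_i\|^2\ge1-\epsilon/8$, where $P$ is the orthogonal projection onto $\mathcal F$. The compression of $I-P$ to their span is nonnegative with trace at most $n_0\epsilon/8$. At least $n_0/2$ of its eigenvalues are thus at most $\epsilon/4$. Since $1_XP1_X$ and $P1_XP$ have the same non-zero spectrum, there is a subspace $Y_1\subset\mathcal F$ of dimension at least $n_0/2$ on which
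$$\int_X|F|^2\ge(1-\epsilon/4)\|F\|^2.$$

By (5), there is a subspace $Y_2$ of codimension at most $M+o(M)$ on which $\int_B|F|^2\le\frac\epsilon4\|F\|^2$. Let $F_1\in Y_1$ and $F_2\in Y_2$. Splitting their inner product over $X$ and its complement gives
$$|\langle F_1,F_2\rangle|\le\sqrt\epsilon\,\|F_1\|\|F_2\|\le\tfrac12\|F_1\|\|F_2\|.$$
Hence the sum $Y_1+Y_2$ is direct. As $S\subset B\setminus X$,
$$\int_S|F_1+F_2|^2\le\frac\epsilon2\big(\|F_1\|^2+\|F_2\|^2\big)\le\epsilon\|F_1+F_2\|^2.$$
The min–max principle gives $D(\epsilon)\le M+o(M)-n_0/2$. Therefore
$$\liminf_{Q\to\infty}\Big(1-\frac{D(\epsilon)}M\Big)\ge\frac{(1-p)^m}{2m}\ge\epsilon^{\gamma/(1-2\delta)}. \tag{8}$$

### 2) Large voids are rare

We merge gaps that are separated by only a few active bins, in the spirit of the enlargement of obstacles [14]. Let $\mathrm{KL}$ denote the binary relative entropy. Since $\mathrm{KL}(0\|p)=\pi\gamma$, we can choose $0<\eta<p/2$ with $\mathrm{KL}(2\eta\|p)\ge(1-\delta)\pi\gamma$. Put
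$$\ell=\lceil\sqrt\Lambda\rceil,\qquad\nu=\lceil\Lambda\rceil+1,\qquad R=\lceil\nu/\delta\rceil,\qquad v_0=(1-3\delta)\Lambda/\pi.$$

Call a run of consecutive bins *thin* if it has at least $\ell$ bins and less than a fraction $\eta$ of them are active. The *void* $\mathcal V$ of a bin $q_0$ is the union of all thin runs contained in the window $\{q:|q-q_0|\le2R\}$. Call $q_0$ *regular* if $|\mathcal V|\le v_0$.

A minimal cover of $\mathcal V$ by these runs covers each bin at most twice. So at most $2\eta|\mathcal V|$ bins of $\mathcal V$ are active.

If $|\mathcal V|=v$, then $\mathcal V$ consists of at most $v/\ell$ maximal runs. There are at most $(4R+2)^{2v/\ell}$ such sets. By Chernoff's bound, a fixed set of $v$ bins has at most $2\eta v$ active ones with probability at most $e^{-(1-\delta)\pi\gamma v}$. Since $(\log R)/\ell\to0$ as $\epsilon\to0$,
$$\mathbb P(q_0\text{ is not regular})\le\sum_{v>v_0}(4R+2)^{2v/\ell}e^{-(1-\delta)\pi\gamma v}\le\epsilon^{(1-5\delta)\gamma}. \tag{9}$$

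### 3) A pointwise bound at regular bins

Let $B_{\rm reg}$ be the union of the regular bins with $|q_0|\le Q-2R$. We claim that every $F\in\mathcal F$ and $x_0\in B_{\rm reg}$ satisfy
$$|F(x_0)|^2\le\epsilon^\delta\,T(x_0), \tag{10}$$
where
$$T(x_0)=\frac1\epsilon\int_{S\cap[x_0-3R,\,x_0+3R]}|F|^2+2\int_{\mathbb R}|F(x)|^2\operatorname{sinc}^2\frac{\delta(x-x_0)}\nu\,dx.$$

Let $x_0\in B_{q_0}$, normalize $T(x_0)=1$, and put
$$G(z)=F(z)\operatorname{sinc}^\nu\frac{\delta(z-x_0)}\nu\in\mathcal B_{\pi(1+\delta)}.$$
By (1), the product of $F$ with a single sinc factor is bounded by one on $\mathbb R$. We deduce three facts:

- $|G(z)|\le e^{2\pi|\operatorname{Im}z|}$ everywhere.
- $|G(x)|\le\pi^{-(\nu-1)}\le\epsilon$ for real $x$ with $|x-x_0|\ge R$.
- Within the active bins of the window, $|G|>\sqrt\epsilon$ on a set of measure at most one, by Chebyshev's inequality.

Take $\theta$ from Lemma 3, and an integer $j_0$ with $(1-\theta)^{j_0}\le\delta$. Neither depends on $\epsilon$.

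Let $q\notin\mathcal V$ with $|q-q_0|\le R$, and let $\rho=4^j\ell$ with $0\le j<j_0$. The run $\{q':|q'-q|<\rho\}$ lies in the window and contains $q$, so it is not thin. It therefore has at least $\eta\rho$ active bins. Hence $|G|\le\sqrt\epsilon$ on a subset of $[q-\rho,q+\rho]$ of measure at least $\eta\rho-1\ge\eta\rho/2$.

Start from the bound $b=\exp(2\pi4^{j_0}\ell)$ on $\mathbb D(q,4^{j_0}\ell)$, and apply Lemma 3 for $j=j_0-1,\dots,0$. On $B_q$ this gives
$$|G|\le\sqrt\epsilon\,(b/\sqrt\epsilon)^\delta=\epsilon^{(1-\delta)/2}e^{O(\sqrt\Lambda)}.$$
By the second fact above, this bound holds on all of $\mathbb R$ outside the bins of $\mathcal V$. These have total length at most $v_0$, so Lemma 2 yields
$$|F(x_0)|^2=|G(x_0)|^2\le\epsilon^{1-\delta}e^{\pi(1+\delta)v_0+O(\sqrt\Lambda)}=\epsilon^{\delta+3\delta^2}e^{O(\sqrt\Lambda)}.$$
This proves (10) for small $\epsilon$.

### 4) Counting

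Let $Y$ be the intersection of the spectral subspaces $\{C_S\le\epsilon\}$ and $\{C_B>\frac34\}$. By (5),
$$\dim Y\ge M-D(\epsilon)-c\log(2M).$$
For a unit vector $F\in Y$, integrate (10) over $x_0$, using the periodicity of $|F|$:
$$\int_{B_{\rm reg}}|F|^2\le\epsilon^\delta(6R+2\nu/\delta)\le\tfrac14.$$
Thus $\int_{B\setminus B_{\rm reg}}|F|^2\ge\frac12$. Summing over an orthonormal basis of $Y$ and using (4) gives $\dim Y\le2|B\setminus B_{\rm reg}|$.

By the ergodic theorem, $|B\setminus B_{\rm reg}|/M$ converges almost surely to the probability in (9). Therefore
$$\limsup_{Q\to\infty}\Big(1-\frac{D(\epsilon)}M\Big)\le2\epsilon^{(1-5\delta)\gamma}.$$
Since $\delta$ is arbitrary, this and (8) prove the theorem. ∎

## Appendix C: Proof of Theorem 3

Under Assumption 1, $k\to\infty$ and $s/(pM)\to1$ in probability. Random $o(1)$ terms below tend to zero in probability. Fix $0<\delta<\frac1{10}$.

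### 1) An upper bound on the trace

We show that
$$\operatorname{tr}A\le(1+o(1))ks. \tag{11}$$
Lemma 1 and Theorem 1 give $\operatorname{tr}A\le(1+o(1))s/p$.

For the other term in the definition of $k$, note that $|2\pi t_n(x-q)|\le\pi/2$ on $B_q$. So $e_{t_n}$ differs there from its Taylor polynomial of degree less than $j$ by at most $(\pi/2)^j/j!$. Use $A\le I$ on the range of $\Pi_j$, and $A\le VV^*/\epsilon$ on its complement:
$$\operatorname{tr}A\le js+\frac1{\epsilon N}\sum_n\|(I-\Pi_j)e_{t_n}\|^2\le js+\frac s\epsilon\Big(\frac{(\pi/2)^j}{j!}\Big)^2.$$
For $j=\lceil(1+\delta')\Lambda/(2\log\Lambda)\rceil$ with any fixed $\delta'>0$, Stirling's formula shows that the last term is $o(s)$. This proves (11).

### 2) A function that isolates one cluster

Put
$$d=\lfloor(1-3\delta)k\rfloor,\quad m=\lfloor(1-\delta)k\rfloor,\quad\nu=\lceil2\log k\rceil,\quad U=\nu/\delta,\quad J=\lceil2U\rceil.$$
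Since $p\le1/k$, we can mark bins of $\mathbb Z$ independently with probability $1/k$ in such a way that all active bins are marked. For a bin $q$, let $q+ku_j$ be the centre of the $|j|$-th marked bin to its right ($j>0$) or left ($j<0$). Call $q$ *good* if
$$|q|\le Q-kU,\qquad|u_{\pm1}|\ge1/J,\qquad|u_j-j|\le J^{2/3}\quad(0<|j|\le J).$$

On each side, the increments of $u_j$ are independent, with mean one and variance at most one. They are also independent of $I_q$. By a union bound and Kolmogorov's inequality, the last two conditions fail with probability at most $2/J+2J^{-1/3}=o(1)$. The first excludes $O(k\log k)=O(\Lambda)=o(M)$ bins. By Markov's inequality, all but $o(s)$ active bins are good.

Fix a good bin and translate it to the origin. All estimates in this step and the next are deterministic and uniform over good bins. Following a classical device from nonharmonic Fourier analysis, we move finitely many zeros of the sinc function:
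$$G_0(u)=\operatorname{sinc}(u)\prod_{0<|j|\le J}\frac j{u_j}\cdot\frac{u-u_j}{u-j}\in\mathcal B_\pi.$$

On the line $\operatorname{Im}u=1$,
$$\Big|\frac{u-u_j}{u-j}\Big|\le1+\frac{J^{2/3}}{|u-j|},\qquad\sum_{0<|j|\le J}\frac1{|u-j|}=O(\log J).$$
Also $j/u_j\le1+2J^{2/3}/|j|$ if $|j|\ge2J^{2/3}$, and $j/u_j\le J^2$ otherwise. So $\log|G_0|\le O(J^{2/3}\log J)$ on that line, and by (1) also on $\mathbb R$. Since $J=O(\log k)$,
$$K\triangleq\|G_0\|_\infty=k^{o(1)}.$$

Let $G(u)=G_0(u)\operatorname{sinc}^\nu(u/U)\in\mathcal B_{\pi(1+\delta)}$. Then $G(0)=1$, $\|G\|_\infty\le K$, and $G(u_j)=0$ for $0<|j|\le J$. For real $|u|\ge U$,
$$|G(u)|\le Kk^{-2}(U/|u|)^\nu. \tag{12}$$
By (1) and Cauchy's estimate, $|G'|\le cK$ on $|\operatorname{Im}u|\le1$. Hence $|G-1|\le\frac12$ on a disc $|u|\le\rho$ with $\rho=k^{-o(1)}\le1$.

### 3) Interpolating a polynomial on that cluster

Let $g$ be a polynomial of degree less than $d$ with unit norm in $L^2(B_0)$. Its Legendre expansion gives $|g(z)|\le d(4k+1)^d$ for $|z|\le k$. Thus $g(ku)/G(u)^m$ is holomorphic and bounded by $k^{d+o(k)}$ on $|u|\le\rho$.

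Let $r(u)$ be its Taylor polynomial of degree less than $m$ at zero. Cauchy's estimates give
$$|r(u)|\le k^{d+o(k)}\max(1,|u|)^m.$$
Define
$$\Phi(x)=G(x/k)^m\,r(x/k).$$
Its exponential type is at most $\pi(1+\delta)m/k<\pi$. With $u=x/k$ real, we have four estimates.

- If $x\in B_0$, then $|u|\le1/(2k)\le\rho/2$. The Taylor remainder gives $|\Phi(x)-g(x)|\le k^{d+o(k)}(2k\rho)^{-m}=k^{d-m+o(k)}$.
- If $|u|\le U$, then $|\Phi(x)|\le k^{d+o(k)}$, because $(KU)^m=k^{o(k)}$.
- If $|u|\le U$ and $x$ lies in a marked bin other than $B_0$, then the centre of that bin is $ku_j$ with $|j|\le J$, since $|u_{\pm J}|>U+1$. So $|G(u)|\le cK/k$ and $|\Phi(x)|\le k^{d-m+o(k)}$.
- If $|u|\ge U$, then (12) gives $|\Phi(x)|\le k^{d-2m+o(k)}(U/|u|)^{(\nu-1)m}$.

Now $m-d\ge2\delta k-1$, and $1+x^2\le k^3\max(1,|u|/U)^2$ for large $k$. It follows that
$$|\Phi(x)|\le\frac{k^{d+o(k)}}{1+x^2}\qquad\text{for all real }x, \tag{13}$$
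$$|\Phi(x)-g(x)1_{B_0}(x)|\le\frac{k^{-\delta k}}{1+x^2}\qquad\text{if $x$ is in a marked bin or }|x|\ge kU. \tag{14}$$

### 4) Combining the clusters: proof of (c)

Let $\Pi'$ be the part of $\Pi_d$ that acts on the good active bins. Its rank is $(1-3\delta+o(1))ks$. Let $g=\sum_qg_q$ lie in its range, with $g_q$ supported on $B_q$. Let $\Phi_q$ be the translated and scaled function of step 3 for $g_q$. By Lemma 4, $F=\mathcal P\sum_q\Phi_q$ belongs to $\mathcal F$.

For $x\in B$, good $q$ and $j\ne0$, we have $|x+jN-q|\ge kU$. So (14) also covers the periodic images, and on $S$,
$$|F(x)-g(x)|\le k^{-\delta k}\sum_q\|g_q\|\,\omega(x-q),\qquad\omega(x)=\sum_j\frac1{1+(x+jN)^2}.$$
The sum $\sum_q\omega(x-q)$ is at most $c$, and $\omega$ has integral $\pi$ over a period. Schur's test gives
$$\|F-g\|_{L^2(S)}\le ck^{-\delta k}\|g\|.$$
In the same way, (13) gives $\|F\|\le k^{d+o(k)}\|g\|$.

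The definition of $k$ implies $\epsilon\le k^{-2k}$. By (6), for large $k$ and every such $g$,
$$\langle(I-A)g,g\rangle\le\zeta\|g\|^2,\qquad\zeta=k^{-\delta k}. \tag{15}$$

In particular $\|(I-A)\Pi'\|\le\sqrt\zeta$. Write
$$A-\Pi'=(I-\Pi')A(I-\Pi')-(I-A)\Pi'-\Pi'(I-A)(I-\Pi').$$
The last two terms each have trace norm at most $\sqrt\zeta\operatorname{rank}\Pi'=o(ks)$. The first is nonnegative. By (11) and (15), its trace is at most
$$\operatorname{tr}A-(1-\zeta)\operatorname{rank}\Pi'\le(3\delta+o(1))ks.$$
Finally, $\Pi_{\lfloor k\rfloor}-\Pi'$ is a projection of rank $(3\delta+o(1))ks$. Since $\delta$ is arbitrary, (c) follows.

### 5) The profile: proof of (b)

Put $\beta_j(t)=\|\Pi_je_t\|^2/s$. Apply Plancherel's theorem to the eigenvectors of $A-\Pi_{\lfloor k\rfloor}$, as in Lemma 1. With (7) and (c), this gives
$$\int_{\mathbb R}|1-E(t)-\beta_{\lfloor k\rfloor}(t)|\,dt\le\|A-\Pi_{\lfloor k\rfloor}\|_1/s=o(k). \tag{16}$$

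It remains to compute $\beta_j$. Let $\tau=\pi t$. Let $Z$ be the random degree whose probabilities are the squared moduli of the orthonormal Legendre coefficients of $e^{\imath\tau y}/\sqrt2$ on $[-1,1]$. Rescaling each bin to $[-1,1]$ shows that $\beta_j(t)=\mathbb P(Z<j)$.

The Legendre operator $\mathcal L=-\frac d{dy}(1-y^2)\frac d{dy}$ is symmetric on $C^\infty[-1,1]$ and has eigenvalue $i(i+1)$ in degree $i$. For each fixed integer $b\ge1$, the function $e^{-\imath\tau y}\mathcal L^be^{\imath\tau y}$ is a polynomial in $\tau$ and $y$ whose leading term in $\tau$ is $\tau^{2b}(1-y^2)^b$. With $Y$ uniform on $[-1,1]$, we obtain
$$\mathbb E\big[(Z(Z+1))^b\big]=\tau^{2b}\,\mathbb E\big[(1-Y^2)^b\big]+O\big((1+|\tau|)^{2b-1}\big). \tag{17}$$

By the method of moments, $Z(Z+1)/\tau^2$ converges in law to $1-Y^2$ as $\tau\to\infty$. At $t=t_0u$ we have $\tau=ku$, so for every $u>0$,
$$\beta_{\lfloor k\rfloor}(t_0u)\to\mathbb P(1-Y^2<u^{-2})=1-\sqrt{(1-u^{-2})_+}.$$
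The limit has integral $\pi/2$ over $u>0$. By Plancherel's theorem, the left side has integral $\lfloor k\rfloor/(2t_0)\to\pi/2$. Scheffé's lemma gives convergence in $L^1$, and (16) then proves (b).

### 6) Uniform accuracy: proof of (a)

Choose $\delta$ with $a<1-3\delta$. By (7), (15) and $0\le I-A\le I$,
$$E(t)\le2\zeta+\frac2s\|(I-\Pi')e_t\|^2\le2\,\mathbb P(Z\ge d)+o(1),$$
uniformly in $t$. For $|t|\le at_0$ we have $|\tau|\le ak$. Markov's inequality and (17) then give
$$\mathbb P(Z\ge d)\le\Big(\frac a{1-3\delta}\Big)^{2b}+o(1),$$
uniformly in this range. Since $b$ is arbitrary, (a) follows. ∎
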